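# The precedence constrained knapsack problem: Open pit mines have no compact linear formulation

Claude

*Autonomous unpublished manuscript*

**Keywords:** Precedence-constrained knapsack problem; Open pit mining; Extended formulation; Integrality gap; Induced cover inequality; Lifting

## Abstract

We study the precedence constrained knapsack polytope of a regular open pit block model with $L\times L$ columns, at least two benches, a uniform slope and unit block weights. The capacity may be any number that leaves at least half a bench mined and half a bench unmined. We prove that a linear relaxation closing a fraction $\varepsilon$ of the integrality gap for every objective needs $2^{\Omega(\varepsilon^2L)}$ inequalities, whatever additional variables it uses. The bound is unconditional, and it covers the 1:5 and 1:9 patterns and the 45° cone. For a fixed number of benches, it shows that the extension complexity of the integer hull is $2^{\Theta(L)}$. It also shows that all down-lifted minimal induced cover inequalities together close a vanishing fraction of the gap in the worst case. The inequalities that force the bound can nevertheless be separated in polynomial time.

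## 1. Introduction

An instance of the precedence-constrained knapsack problem (PCKP) consists of a directed graph $G=(V,A)$, weights $a\in\mathbb Z_+^V$, a capacity $b\in\mathbb Z_+$ and an objective $c$. One maximizes $cx$ over the integer points of

$$P(G,a,b)=\{x\in[0,1]^V:\ ax\le b,\ x_i\le x_j\ \ \forall (i,j)\in A\}.$$

We denote the convex hull of these points by $P_I(G,a,b)$. Much of the interest in this polytope comes from open pit mining. There the nodes are the blocks of a three-dimensional grid, the arcs express a slope limit, and $b$ is a mining capacity.

Work on the problem has followed two lines. The algorithmic line includes the strong NP-hardness result of Johnson and Niemi [17], an approximation scheme for two-dimensional orders [18], and fast methods for the linear relaxation [9]. The polyhedral line looks for valid inequalities. Boyd [5], Park and Park [19] and van de Leensel et al. [24] studied induced covers and their lifting, and Boland et al. [4] studied cliques. Espinoza, Goycoolea and Moreno [11] introduced break-points and a safe shrinking operation in order to separate such inequalities on large instances. They tested these ideas on regular grids with a 45° slope, and measured success by the fraction of the integrality gap closed.

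This raises the question of how much of the gap a formulation of reasonable size can close *on a mine*. For arbitrary graphs, exponential lower bounds on exact formulations follow by combining [12] with a reduction from the clique problem. For exponentially large weights, such bounds hold even without precedences [20]. Neither argument applies to a regular block model with equal weights, where the graph is a fixed grid and there are no large numbers. Indeed, for one bench the linear relaxation is integral. For one vertical section with a 45° slope, dynamic programming gives an exact formulation of polynomial size.

In this article we show that two benches already force exponential size. Consider an $L\times L\times H$ model with $H\ge2$, unit weights and $L^2/2\le b\le(H-\frac12)L^2$. For every linear relaxation with $r$ inequalities, in any number of variables, there is an objective on which the fraction of the gap closed is

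$$O\Big(\sqrt{\ln(r+1)/L}\Big).$$

This objective has integer coefficients of absolute value at most 6. For fixed $H$, the resulting bound on exact formulations is tight up to the constant in the exponent. With at least four benches and $b\ge5L^2/2$, no relaxation of size $2^{o(L)}$ achieves any finite approximation ratio for objectives of mixed sign.

The inequalities responsible are parity cuts, which can be separated in polynomial time. Thus, on a mine, a simple separation routine closes gaps that no compact formulation fixed in advance can close.

The closest earlier results concern matchings. Rothvoss [21] proved that the matching polytope has exponential extension complexity. Braun and Pokutta [7] and Sinha [22] gave information-theoretic proofs that extend to approximate formulations, and Göös, Jain and Watson [15] used related arguments for stable sets. Jia, Svensson and Yuan [16] showed that one parity constraint has the same effect on bipartite matchings. From these works we take the idea of comparing entries of a slack matrix that have different odd numbers of violations. Our information inequality is that of Bar-Yossef et al. [2].

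Those lower bounds use highly non-planar graphs, and planar matching polytopes do have compact formulations [3]. A mine is close to planar, since two blocks of the same column cannot be chosen independently. Our contribution is a construction in which a cycle can pass a crossing *once the state of the other strand is known*, together with an argument that needs only this weak form of crossing.

The article is organized as follows. Section 2 gives definitions and background. Section 3 describes the parity inequalities. Section 4 constructs a family of pits, and Section 5 proves the lower bound. Section 6 derives consequences for lifting and break-points, and Section 7 discusses the scope of the results.

## 2. Definitions, assumptions, and background material

A set $S\subseteq V$ is a *closure* if $i\in S$ and $(i,j)\in A$ imply $j\in S$. We write $cl(S)$ for the smallest closure containing $S$, and we identify sets with their incidence vectors. The polytope

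$$Q(G)=\{x\in[0,1]^V: x_i\le x_j\ \ \forall(i,j)\in A\}$$

is the convex hull of the closures, by total unimodularity.

**Definition 1.** A *slope norm* is a norm $\|\cdot\|$ on $\mathbb R^2$ that is invariant under quarter turns and satisfies $\|(1,0)\|\le1$. The *mine* $G_{L,H}$ has a block $(v,k)$ for each column $v\in\{1,\dots,L\}^2$ and each bench $k\in\{1,\dots,H\}$, numbered from the surface. It has an arc from $(v,k)$ to $(v',k')$ whenever $k'<k$ and $\|v-v'\|\le k-k'$. Its closures are called *pits*.

The $\ell_1$ and $\ell_\infty$ norms give the 1:5 and 1:9 patterns. The $\ell_2$ norm gives the 45° cone used in [11], and rescaling it gives every flatter circular cone.

**Definition 2.** A *regular instance* is a triple $(G_{L,H},a,b)$ with $H\ge2$, $a_i=1$ for all blocks $i$, and $L^2/2\le b\le(H-\frac12)L^2$.

The slope norm is fixed throughout, and implicit constants may depend on it.

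**Definition 3.** A *relaxation of size $r$* is a polyhedron $R\supseteq P_I(G,a,b)$ that is the projection of a system with $r$ linear inequalities and any number of equations and variables. The *extension complexity* of $P_I(G,a,b)$ is the smallest size of a relaxation equal to it.

For an objective $c$, let $z_{LP}$, $z_{IP}$ and $z_R$ be the maxima of $cx$ over $P(G,a,b)$, $P_I(G,a,b)$ and $R$. If $z_{LP}>z_{IP}$, the *gap closed* by $R$ is $(z_{LP}-z_R)/(z_{LP}-z_{IP})$.

We need two known tools, and we include their short proofs.

**Lemma 4** (Yannakakis [25]; see also [6]). *Let $R$ be a relaxation of size $r$, and let $c^Jx\le d^J$, $J\in\mathcal J$, be inequalities valid for $R$. There are non-negative functions $f_\rho$ on $\mathcal J$ and $g_\rho$ on $R$, for $\rho=1,\dots,r+1$, such that*

$$d^J-c^Jx=\sum_\rho f_\rho(J)\,g_\rho(x)\qquad\forall J\in\mathcal J,\ x\in R.$$

**Proof.** For each $x\in R$, fix a solution of the system that projects to $x$. Let $g_1(x),\dots,g_r(x)$ be its slacks, and let $g_{r+1}=1$. By Farkas' lemma, $d^J-c^Jx$ is a non-negative combination of these, with multipliers that depend only on $J$. □

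**Lemma 5** (after Bar-Yossef et al. [2]). *Let $f_\rho,g_\rho:\{0,1\}^m\to\mathbb R_+$, $\rho=1,\dots,r$, satisfy $\sum_\rho f_\rho(s)g_\rho(t)=\theta>0$ whenever $s$ and $t$ have disjoint supports. Choose a coordinate $w$ uniformly. Color each other coordinate red or blue, uniformly and independently. For $k\in\{0,1\}$, let*

- *$f_\rho^k$ be the average of $f_\rho(s)$ over the $s$ that have $s_w=k$ and vanish on the blue coordinates, and*
- *$g_\rho^k$ be the average of $g_\rho(t)$ over the $t$ that have $t_w=k$ and vanish on the red coordinates.*

*Then*

$$\mathbb E\sum_\rho\min(f_\rho^0,f_\rho^1)\min(g_\rho^0,g_\rho^1)\ \ge\ \theta\Big(1-\sqrt{32\ln r/m}\Big).$$

**Proof.** Put

$$\Delta_f=\theta^{-1}\sum_\rho|f_\rho^0-f_\rho^1|\,g_\rho^0,\qquad \Delta_g=\theta^{-1}\sum_\rho f_\rho^0\,|g_\rho^0-g_\rho^1|.$$

Since $\sum_\rho f^0_\rho g^0_\rho=\theta$, the sum in the statement is at least $\theta(1-\Delta_f-\Delta_g)$.

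Now color all $m$ coordinates at random, and draw a uniform bit for each. The bits of the red coordinates form $s$, those of the blue coordinates form $t$, and all other entries are zero. Draw $\rho$ with probability $f_\rho(s)g_\rho(t)/\theta$. The bits are independent given the colors. Hence their conditional mutual informations with $\rho$ sum to at most the entropy of $\rho$, which is at most $\ln r$.

Fix the colors and suppose that $w$ is red. Given that its bit is $k$, the law of $\rho$ is $f_\rho^kg_\rho^0/\theta$. By Pinsker's inequality, the mutual information between this bit and $\rho$ is at least $\Delta_f^2/8$. If $w$ is blue, it is at least $\Delta_g^2/8$. Therefore $\mathbb E(\Delta_f^2+\Delta_g^2)\le16\ln r/m$, and the Cauchy–Schwarz inequality gives $\mathbb E(\Delta_f+\Delta_g)\le\sqrt{32\ln r/m}$. □

## 3. Parity inequalities

In this section we describe the inequalities on which the lower bound rests. They are $\{0,\frac12\}$-cuts in the sense of Caprara and Fischetti [8].

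Let $\hat G$ be obtained from $G$ by adding nodes $\mathbf 0$ and $\mathbf 1$, and arcs $(\mathbf 0,i)$ and $(i,\mathbf 1)$ for all $i\in V$. We set $x_{\mathbf 0}=0$ and $x_{\mathbf 1}=1$.

**Definition 6.** A set $F$ of arcs of $\hat G$ is a *join* if, ignoring directions, $\deg_F(i)\equiv a_i$ for all $i\in V$ and $\deg_F(\mathbf 1)\equiv b+1$, modulo 2. Define

$$\sigma_F(x)=b-ax+\sum_{(i,j)\in F}(x_j-x_i).$$

We call $\sigma_F(x)\ge1$ the *parity inequality* of $F$.

**Proposition 7.** *Every join $F$ satisfies $\sigma_F\ge0$ on $P(G,a,b)$ and $\sigma_F\ge1$ on $P_I(G,a,b)$. Given a rational $x^*\in P(G,a,b)$, a join minimizing $\sigma_F(x^*)$ can be found in polynomial time.*

**Proof.** The function $\sigma_F$ is a sum of slacks of constraints of $P(G,a,b)$. At an integer point it is congruent to $b-ax+ax+(b+1)$ modulo 2, so it is odd. Minimizing $\sigma_F(x^*)$ is a minimum weight $T$-join problem with non-negative weights $x_j^*-x_i^*$, which is polynomially solvable [10]. □

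## 4. A family of pits

Fix a regular instance with $L$ large. In this section we construct joins and pits on which $\sigma_F(x)$ has a simple combinatorial description. The construction has an integer parameter $m$, which will be proportional to $L$.

### 4.1. Wires

Draw five *bundles*, each consisting of $m$ equally spaced parallel line segments called *wires*. Place the bundles in thin strips along the five sides of a regular pentagon, extended slightly beyond the corners. Bundles are indexed modulo 5. Two wires cross exactly once if their bundles are consecutive, and are disjoint otherwise. The crossings divide each wire into *pieces*.

Define a connected directed graph $\Gamma$ as follows. It has a vertex for each piece, two vertices $I_p$ and $U_p$ for each crossing $p$, and a vertex $\mathbf 0$. At a crossing $p$ it has the arcs $(I_p,S)$ and $(S,U_p)$ for each of the four pieces $S$ that end at $p$. It also has the *ground arc* $(\mathbf 0,I_p)$.

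A *state* $y$ assigns a bit $y_w$ to each wire $w$. It gives values to the vertices of $\Gamma$:

- $\mathbf 0$ has value 0;
- every piece of $w$ has value $y_w$;
- if $w$ and $w'$ cross at $p$, then $I_p$ has value $\min(y_w,y_{w'})$ and $U_p$ has value $\max(y_w,y_{w'})$.

Values never decrease along an arc. An arc is *open* if its tail has value 0 and its head has value 1. Let $O(y)$ be the set of open arcs.

### 4.2. Placing the wires in two benches

Write $b=jL^2+b_0$ with $0\le j\le H-2$ and $L^2/2\le b_0\le3L^2/2$. Our pits contain the first $j$ benches and nothing below bench $j+2$. We call the blocks of benches $j+1$ and $j+2$ *upper* and *lower*. Each column then has a *depth* in $\{0,1,2\}$. An assignment of depths is a pit exactly when no two columns at distance at most 1 have depths 0 and 2.

Among the integer vectors $u$ with $\|u\|\le1$, choose one of greatest Euclidean length, and let $u'$ be its quarter turn. The columns in a translate of the lattice $\mathbb Zu+\mathbb Zu'$ are called *sites*. Every non-zero lattice vector other than $\pm u,\pm u'$ has greater Euclidean length than $u$, and so has slope norm above 1. Thus the sites form a square grid in which only horizontal and vertical neighbors constrain each other.

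We associate a set of blocks, called a *class*, with each vertex of $\Gamma$ other than $\mathbf 0$. We also associate a class with each arc of $\Gamma$, and call it the *link* of that arc. In our pits, all blocks of a class have the same value in $\{0,1\}$, which we denote by the name of the class.

Each crossing is replaced by the following $9\times9$ tile of sites. The entries are depths, and a dot stands for the constant depth 1.

$$
\begin{array}{ccccccccc}
2S_2&\mu_2&2\mu_2&U&2U&U&2\mu_1&\mu_1&2S_1\\
S_2&\cdot&\cdot&\cdot&2U&\cdot&\cdot&\cdot&S_1\\
2\lambda_2&\cdot&\cdot&\cdot&2U&\cdot&\cdot&\cdot&2\lambda_1\\
\lambda_2&\cdot&\cdot&\cdot&1+U&\cdot&1+\nu&\cdot&\lambda_1\\
2I&2I&2I&I&I+U&I&2I&2I&2I\\
\lambda_3&\cdot&\cdot&\cdot&1+U&\cdot&\cdot&\cdot&\lambda_4\\
2\lambda_3&\cdot&\cdot&\cdot&2U&\cdot&\cdot&\cdot&2\lambda_4\\
S_3&\cdot&\cdot&\cdot&2U&\cdot&\cdot&\cdot&S_4\\
2S_3&\mu_3&2\mu_3&U&2U&U&2\mu_4&\mu_4&2S_4
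\end{array}
$$

Here $S_1,S_3$ are the pieces of one wire and $S_2,S_4$ are those of the other. The classes $\lambda_k$, $\mu_k$ and $\nu$ are the links of $(I,S_k)$, $(S_k,U)$ and $(\mathbf 0,I)$. The entries also specify the class of each block.

| Entry | Upper block | Lower block |
|---|---|---|
| $2C$ | in $C$ | in $C$ |
| $C$ | in $C$ | fixed at 0 |
| $1+C$ | fixed at 1 | in $C$ |
| $I+U$ | in $U$ | in $I$ |

A piece $S$ that lies between two crossings is completed by a path of sites with entry $2S$, joining the corresponding corners of the two tiles. Scale the drawing so that neighboring parallel wires are a sufficiently large constant distance apart. The paths can then follow the wires, with no two paths adjacent and with each path touching tiles only at its two corners. The whole drawing fits in a square of side $O(m)$.

The following properties can be read from the tile.

**(T1)** Each class is connected by arcs of the mine between its own blocks.

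**(T2)** Each link has an odd number of blocks: three for $\lambda_k$ and $\mu_k$, and one for $\nu$.

**(T3)** For each arc $(C,C')$ of $\Gamma$, the graph $\hat G$ has an arc from $C$ to the link and an arc from the link to $C'$. We fix one of each and call them the two *contacts* of the link.

**(T4)** If $I\le\lambda_k\le S_k\le\mu_k\le U$ for all $k$, and $\nu\le I$, then neighboring sites differ in depth by at most 1.

For (T3), the contacts occur at the neighboring pairs $(2I,\lambda_k)$, $(2\lambda_k,S_k)$, $(2S_k,\mu_k)$, $(2\mu_k,U)$ and $(1+\nu,2I)$. In each pair the arc goes from the lower block of the first site to the upper block of the second. The remaining contact is the arc from $\mathbf 0$ to $\nu$.

Let $n_1=O(m^2)$ be the number of blocks in the classes defined so far. Add $n_1+1$ further classes, called *pads*. Each pad consists of the two blocks of a site that is not adjacent to any other site in use. Give constant depth 1 to every unused column within distance 1 of a site in use.

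The remaining columns form the *reserve*. We fix some reserve blocks at 1, using all upper blocks before any lower block, and fix the others at 0. We choose their number so that the total number $n_0$ of blocks fixed at 1, including the first $j$ benches, satisfies

$$b=n_0+2n_1+1. \tag{1}$$

Take $m=\lfloor\kappa L\rfloor$ for a small constant $\kappa>0$. Then everything fits in the mine, and the reserve has at least $3L^2/4$ columns. Equation (1) asks for $b_0-O(m^2)$ reserve blocks. This number lies between 0 and $3L^2/2$, so the choice is possible.

### 4.3. Joins and pits

Let $J$ be a set of arcs of $\Gamma$. We *attach* the link of an arc $e$ to the tail of $e$ if $e\in J$, and to its head otherwise. The *cluster* of a vertex other than $\mathbf 0$ consists of its class and the links attached to it.

**Definition 8.** The set $J$ is *balanced* if every cluster has an even number of blocks. We denote the family of balanced sets by $\mathcal J$.

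We write $+$ for the symmetric difference of arc sets. By (T2), adding or removing an arc changes the parity at both of its ends. Since $\Gamma$ is connected and no condition is imposed at $\mathbf 0$, the family $\mathcal J$ is non-empty. Moreover, $J+D\in\mathcal J$ whenever $J\in\mathcal J$ and $D$ is an undirected cycle of $\Gamma$.

For $J\in\mathcal J$, consider the subgraph of $\hat G$ formed by:

- the arcs within classes, including pads;
- for each link, its contact with the vertex to which it is attached;
- the arc $(i,\mathbf 1)$ for each block $i$ fixed at 1, and the arc $(\mathbf 0,i)$ for each block $i$ fixed at 0.

By (T1), a component that contains neither $\mathbf 0$ nor $\mathbf 1$ is a cluster or a pad, so it has even order. The subgraph therefore contains an arc set $F(J)$ with odd degree at every block. Fix one such set.

The blocks fixed at 1 are leaves, so the degree of $\mathbf 1$ is $n_0\equiv b+1$. Hence $F(J)$ is a join, and we abbreviate $\sigma_J=\sigma_{F(J)}$. Each chosen contact is the only arc of the subgraph that joins an odd link to the rest, so it belongs to $F(J)$.

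Now let $y$ be a state, let $J\in\mathcal J$, and let $Z\subseteq O(y)$ have odd cardinality. Define a pit $x(y,J,Z)$ as follows. Each vertex class takes its value under $y$. The link of an arc $e\notin Z$ takes the value of the end to which $J$ attaches it. The link of an arc $e\in Z$ takes the value of the other end. By (T4), this defines a pit for any values of the pads.

Since $J$ is balanced and $|Z|$ is odd, these classes contribute an odd number of blocks, at most $n_1$. By (1), we can then mine pads, in a fixed order, until the pit has exactly $b$ blocks.

**Lemma 9.** *Let $y$, $J$ and $Z$ be as above, let $J'\in\mathcal J$, and put $Z'=Z+((J+J')\cap O(y))$. Then*

$$\sigma_{J'}(x(y,J,Z))=|Z'|\qquad\text{and}\qquad x(y,J,Z)=x(y,J',Z').$$

**Proof.** At $x(y,J,Z)$, the capacity constraint, the arcs within classes and the arcs of fixed blocks all have zero slack. Thus $\sigma_{J'}$ counts the links whose value differs from that of the end to which $J'$ attaches them. Only open arcs can be counted, and on an open arc a change of attachment reverses whether it is counted. The counted arcs are therefore those of $Z'$.

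This number is odd by the proof of Proposition 7, so $x(y,J',Z')$ is defined. It gives every class the same value as $x(y,J,Z)$. □

**Lemma 10.** *For $J\in\mathcal J$, write $\sigma_J(x)=d^J-c^Jx$. Then $c^J$ is integral with $\|c^J\|_\infty\le6$. For this objective, $z_{LP}=d^J$ and $z_{IP}=d^J-1$.*

**Proof.** Each block meets at most five arcs of $F(J)$, which gives the bound on $c^J$. Proposition 7 gives $z_{LP}\le d^J$ and $z_{IP}\le d^J-1$.

Mine the blocks fixed at 1 and $n_1$ pads. This pit has $b-1$ blocks, and $\sigma_J=1$ there. Setting the last pad to $\frac12$ gives a point of $P(G,a,b)$ with $\sigma_J=0$. □

## 5. The size of linear relaxations

### 5.1. A factorization bound

**Proposition 11.** *Let $0<\varepsilon\le1$. Suppose that non-negative functions $f_\rho,g_\rho$, $\rho=1,\dots,r$, satisfy*

$$\sum_\rho f_\rho(J)\,g_\rho(x)=\sigma_J(x)-\varepsilon$$

*for all $J\in\mathcal J$ and all pits $x$ of Section 4.3. Then $\ln r\ge\varepsilon^2m/1800$.*

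**Proof.** We first (a) construct a random pair with $\sigma=5$, together with modifications having $\sigma=3$ and $\sigma=1$. We then (b) measure how much of each term $f_\rho g_\rho$ survives a modification. We show that (c) much survives each single modification, while (d) little survives two disjoint ones. Finally, (e) an inequality on the 5-cycle shows that these facts conflict when $r$ is small.

**(a) The random pair.** Choose a wire $w_i$ uniformly in each bundle $i$, and set $y_{w_i}=1$. Color every other wire red or blue uniformly. Set $y_w=0$ on red wires, and choose $y_w$ uniformly on blue wires. Choose $J$ uniformly in $\mathcal J$. All these choices are independent.

For a wire $w$ of bundle $i$, define a cycle $D_w$ of $\Gamma$ as follows. It leaves $\mathbf 0$ by the ground arc at the crossing of $w$ with $w_{i-1}$. It follows the pieces of $w$ to the crossing with $w_{i+1}$, and returns by the ground arc there. At an intermediate crossing $p$ with a wire $w'$, it passes through $I_p$ if $y_{w'}=1$ and through $U_p$ if $y_{w'}=0$.

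The cycle depends only on $w$, on $w_{i\pm1}$, and on the bits of bundles $i\pm1$. In any state with those bits, all its vertices other than $\mathbf 0$ have value $y_w$. Hence, in any such state,

$$D_w\cap O(y)=\begin{cases}\emptyset&\text{if }y_w=0,\\ \text{the two ground arcs of }D_w&\text{if }y_w=1.\end{cases}\tag{2}$$

Let $e_i$ be the ground arc at the crossing of $w_i$ and $w_{i+1}$. Put $Z=\{e_1,\dots,e_5\}$ and $Z_i=Z\setminus\{e_{i-1},e_i\}$. Let $y^i$ be $y$ with the bit of $w_i$ set to 0. Define

$$X=x(y,J,Z),\qquad J_i=J+D_{w_i},\qquad X_i=x(y^i,J,Z_i).$$

The wire $w_{i+2}$ does not cross bundle $i$, so (2) applies to $D_{w_i}$ in the state $y^{i+2}$. Since $Z_{i+2}+\{e_{i-1},e_i\}=\{e_{i+3}\}$, Lemma 9 gives

$$\sigma_J(X)=5,\qquad \sigma_{J_i}(X_{i+2})=1.\tag{3}$$

**(b) Conditioning.** Let $K$ be a set of the form $\{i\}$ or $\{i,i+2\}$. Let $W_K$ be the span over $GF(2)$ of the cycles $D_w$, where $w$ ranges over the red wires of the bundles in $K$. Call the bits of the blue wires of these bundles *hidden*. Let $\mathcal F_K$ be the information consisting of:

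- the five chosen wires and all the colors;
- all bits that are not hidden;
- the coset $J+W_K$.

No two bundles in $K$ are consecutive. Therefore the first two items determine $D_w$ for every wire $w$ in these bundles, and they determine $W_K$. In particular, $\mathcal F_{\{i,i+2\}}$ is determined by $\mathcal F_{\{i\}}$, and also by $\mathcal F_{\{i+2\}}$.

Given $\mathcal F_K$, the set $J$ is uniform in its coset and independent of the hidden bits. By (2), no member of $W_K$ meets $O(y)$, or $O(y^i)$ for $i\in K$. Lemma 9 now yields the following property.

**(P)** Given $\mathcal F_K$, the sets $J$ and $J_i$ $(i\in K)$ are functions of $J$ alone. The pits $X$ and $X_i$ $(i\in K)$ are functions of the hidden bits alone. These two groups are thus conditionally independent.

For each $\rho$, which we omit from the notation, define

$$\bar f_i=\mathbb E[f(J)\mid\mathcal F_{\{i\}}],\qquad \bar f_i'=\mathbb E[f(J_i)\mid\mathcal F_{\{i\}}],$$

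$$\bar g_i=\mathbb E[g(X)\mid\mathcal F_{\{i\}}],\qquad \bar g_i'=\mathbb E[g(X_i)\mid\mathcal F_{\{i\}}].$$

Put $u_i=\min(1,\bar f_i'/\bar f_i)$ and $v_i=\min(1,\bar g_i'/\bar g_i)$, with value 0 when the denominator vanishes. Let $p_i=u_iv_i\in[0,1]$. For a random quantity $\xi$ that may depend on $\rho$, write

$$\langle\xi\rangle=\mathbb E\sum_\rho f_\rho(J)\,g_\rho(X)\,\xi_\rho .$$

By (3), $\langle1\rangle=5-\varepsilon$.

**(c) One modification.** Let $\delta=\sqrt{32\ln r/m}$. We claim that

$$\langle p_i\rangle\ge(3-\varepsilon)(1-\delta).\tag{4}$$

By (P) with $K=\{i\}$,

$$\langle p_i\rangle=\mathbb E\sum_\rho\min(\bar f_i,\bar f_i')\min(\bar g_i,\bar g_i').$$

Fix all choices concerning the wires outside bundle $i$. This fixes $Z_i$ and the cycles $D_w$ of bundle $i$. Let $J_0$ be uniform in $\mathcal J$. For $s,t\in\{0,1\}^m$, indexed by bundle $i$, put

$$J(s)=J_0+\sum_ws_wD_w,\qquad X(t)=x(y(t),J_0,Z_i),$$

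where $y(t)$ has the bits $t$ on bundle $i$. By (2) and Lemma 9,

$$\sigma_{J(s)}(X(t))=3+2\sum_ws_wt_w.$$

For each $J_0$, Lemma 5 therefore applies to $f_\rho(J(s))$ and $g_\rho(X(t))$, with $\theta=3-\varepsilon$.

It remains to identify the averages in that lemma. Take its distinguished coordinate to be $w_i$. Draw $s$ and $t$ as in its averages, with $s_{w_i}=t_{w_i}=1$. Then $J=J(s)$ is uniform in $\mathcal J$ and independent of $w_i$, the colors and $t$. We thus recover the distribution of part (a).

By Lemma 9, $X(t)=X$. Setting $s_{w_i}=0$ gives $J_i$, and setting $t_{w_i}=0$ gives $X_i$. Averaging over the red coordinates of $s$ is averaging over a coset of $W_{\{i\}}$. Averaging over the blue coordinates of $t$ is averaging over the hidden bits. Hence $(f^1,f^0,g^1,g^0)=(\bar f_i,\bar f_i',\bar g_i,\bar g_i')$, and (4) follows.

**(d) Two modifications.** Let $k=i+2$. We claim that

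$$\langle p_ip_k\rangle\le1-\varepsilon.\tag{5}$$

Write $\mathbb E'$ for expectation conditional on $\mathcal F_{\{i,k\}}$. Under this conditioning, $u_i$ is a function of $J$ alone, because $\bar f_i$ and $\bar f_i'$ are the averages of $f$ over $J+W_{\{i\}}$ and $J_i+W_{\{i\}}$. Similarly, $\bar g_k$ and $\bar g_k'$ are averages of $g(X)$ and $g(X_k)$ over the blue bits of bundle $k$. By (P), $v_k$ is therefore a function of the hidden bits alone. Since $p_ip_k\le u_iv_k$, we obtain

$$\mathbb E'[f(J)g(X)p_ip_k]\ \le\ \mathbb E'[f(J)u_i]\ \mathbb E'[g(X)v_k].$$

Conditioning further on $\mathcal F_{\{i\}}$ gives

$$\mathbb E'[f(J)u_i]=\mathbb E'[\bar f_iu_i]\le\mathbb E'[\bar f_i']=\mathbb E'[f(J_i)].$$

In the same way, $\mathbb E'[g(X)v_k]\le\mathbb E'[g(X_k)]$. By (P), the product of these two upper bounds is $\mathbb E'[f(J_i)g(X_k)]$. Summing over $\rho$ and using (3) proves (5).

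**(e) Conclusion.** Every $p\in[0,1]^5$ satisfies

$$\sum_{i=1}^5p_i-\sum_{i=1}^5p_ip_{i+2}\le2.\tag{6}$$

Indeed, the left side is multilinear, so it suffices to check 0/1 vectors. The pairs $\{i,i+2\}$ form a 5-cycle, in which any three, four or five vertices span at least one, three or five edges, respectively.

Applying $\langle\cdot\rangle$ to (6), and using (4) and (5), we get

$$5(3-\varepsilon)(1-\delta)-5(1-\varepsilon)\le2(5-\varepsilon).$$

This simplifies to $2\varepsilon\le5(3-\varepsilon)\delta$. Hence $\delta\ge2\varepsilon/15$, that is, $\ln r\ge\varepsilon^2m/1800$. □

### 5.2. The main theorem

**Theorem 12.** *For every slope norm there are constants $C$ and $L_0$ with the following property. Let $(G_{L,H},a,b)$ be a regular instance with $L\ge L_0$, and let $R$ be a relaxation of size $r$. There is an integer objective $c$, with $\|c\|_\infty\le6$ and $z_{LP}-z_{IP}=1$, for which the gap closed by $R$ is at most*

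$$C\sqrt{\ln(r+1)/L}.$$

*For the same objective, a single parity inequality closes the whole gap.*

**Proof.** Let $\varepsilon$ be the smallest gap closed by $R$ over the objectives $c^J$, $J\in\mathcal J$. We have $\varepsilon\le1$, and we may assume $\varepsilon>0$. By Lemma 10, the inequalities $c^Jx\le d^J-\varepsilon$ are valid for $R$. Their slacks are $\sigma_J(x)-\varepsilon$, and $R$ contains all pits of Section 4.3.

Lemma 4 and Proposition 11 give $\ln(r+1)\ge\varepsilon^2m/1800$. Since $m=\lfloor\kappa L\rfloor$, the bound follows. The parity inequality $\sigma_J\ge1$ reads $c^Jx\le z_{IP}$. □

**Corollary 13.** *For a fixed slope norm and a fixed $H\ge2$, the integer hull of every regular instance has extension complexity $2^{\Theta(L)}$.*

**Proof.** An exact formulation closes the whole gap, so Theorem 12 gives $r+1\ge e^{L/C^2}$.

For the upper bound, scan the columns row by row. Since $H$ is fixed, a column interacts only with columns at most $O(L)$ positions earlier. Form an acyclic network whose nodes record the current position, the number of blocks mined so far, and the depths of the last $O(L)$ columns. It has $2^{O(L)}$ arcs, and its source–sink paths correspond to the feasible pits. Its unit flow polytope projects onto the integer hull. □

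With two more benches, the absolute gap of 1 can be turned into an unbounded ratio.

**Corollary 14.** *Consider a regular instance with $L\ge L_0$, $H\ge4$ and $b\ge5L^2/2$. For every relaxation $R$ of size less than $e^{L/C^2}-1$, there is an integer objective with $z_{IP}=0$ and $z_R>0$.*

**Proof.** We may take $j\ge2$ in Section 4.2. The first $j$ benches then induce a connected subgraph. Let $E$ be its arc set and $i_0$ one of its blocks. For $J\in\mathcal J$, consider the objective

$$c^Jx-(d^J-1)\,x_{i_0}-\|c^J\|_1\sum_{(i,k)\in E}(x_k-x_i).$$

Note that $d^J-1\ge0$, because the empty pit is feasible. A pit that avoids the first $j$ benches is empty and has value 0. A pit that contains only part of them pays at least $\|c^J\|_1$ in the last term, so its value is at most 0. A feasible pit that contains all of them has value $1-\sigma_J(x)\le0$. Hence $z_{IP}=0$.

Suppose that $z_R\le0$ for all these objectives. On the pits of Section 4.3, the corresponding inequalities have slack $\sigma_J(x)-1$. Lemma 4 and Proposition 11, with $\varepsilon=1$, then contradict the bound on the size of $R$. □

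## 6. Lifting, break-points and PCKP

Theorem 12 also limits exponentially large families of cuts, provided that a small formulation implies them. In this section we show that this applies to two families central to [11].

Following [11,19], a set $S\subseteq V$ is a *minimal induced cover* if $a(cl(S))>b$ and $a(cl(S\setminus\{i\}))\le b$ for all $i\in S$. A *down-lifted cover inequality* is any inequality valid for $P_I(G,a,b)$ of the form

$$\sum_{i\in S}x_i+\sum_{i\notin S}\gamma_i(1-x_i)\le|S|-1,\qquad\gamma\ge0,\tag{7}$$

where $S$ is a minimal induced cover. This includes every lifting order, as well as simultaneous lifting.

The next proposition applies the construction of Fiorini, Huynh and Weltge [13], which is related to work of Hrubeš [14], to the polytope $Q(G)$.

**Proposition 15.** *Every instance $(G,a,b)$ with $a(V)>b$ has a relaxation of size polynomial in $|V|$ and $a(V)$ that satisfies all down-lifted cover inequalities.*

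**Proof.** By Valiant's theorem [23], the threshold condition $\sum_ia_i\zeta_i\ge a(V)-b$ on Boolean variables $\zeta_i$ has a monotone formula of size polynomial in $a(V)$. Replace each leaf $\zeta_i$ by $Q(G)\cap\{x_i=0\}$, each conjunction by an intersection, and each disjunction by the convex hull of a union. By Balas' formulation for unions of polytopes [1], the resulting polytope $R$ has polynomial size.

A feasible closure $x$ satisfies the formula with $\zeta=1-x$. By induction on the formula, $x\in R$. Thus $R$ is a relaxation.

Consider (7) and a closure $x$ that does not contain $S$. By minimality, $cl(x\cap S)$ is feasible. Passing from $x$ to this closure does not decrease the left side of (7), so $x$ satisfies (7). It follows that (7) is valid for the polytope of every leaf $\zeta_i$ with $i\in cl(S)$.

Set these variables to 0 and all others to 1. By induction, (7) is valid for the polytope of every subformula that evaluates to 0. The whole formula evaluates to 0, because $a(cl(S))>b$. □

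A *break-point* of $x^*$ is a node $j$ such that $x_i^*<x_j^*$ for all $(i,j)\in A$. Theorem 15 of [11] shows that the positive coefficients of a maximally violated inequality can be confined to the break-points. A point with at most $k$ break-points therefore has a maximally violated inequality in the following family.

**Proposition 16.** *For $1\le k\le|V|$, every instance $(G,a,b)$ has a relaxation of size $|V|^{O(k)}$ that satisfies all valid inequalities with at most $k$ positive coefficients.*

**Proof.** For a set $B$ of $k$ nodes, let $R_B$ be the convex hull of the faces

$$Q(G)\cap\{x_i=1\ \forall i\in T,\ \ x_i=0\ \forall i\in B\setminus T\},$$

taken over all $T\subseteq B$ with $a(cl(T))\le b$. The intersection of all the $R_B$ is a relaxation, and by [1] it has size $|V|^{O(k)}$.

Let $\alpha x\le\beta$ be valid, with its positive coefficients in $B$. A closure $x$ in the face of $T$ contains $cl(T)$, and its remaining nodes lie outside $B$. Hence $\alpha x\le\alpha(cl(T))\le\beta$. □

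**Corollary 17.** *Consider a regular instance with $n$ blocks and $L\ge L_0$, and let $1\le k\le n$. Add to $P(G,a,b)$ all down-lifted cover inequalities and all valid inequalities with at most $k$ positive coefficients. For some integer objective with $\|c\|_\infty\le6$, the gap closed is $O\big(\sqrt{k\ln n/L}\big)$.*

**Proof.** The resulting polytope contains the intersection of $P(G,a,b)$ with the relaxations of Propositions 15 and 16. This intersection is a relaxation of size $n^{O(k)}$, so Theorem 12 applies. □

## 7. Final remarks

We have shown that the geometry of a mine is enough to rule out compact linear formulations. Two benches, unit weights and one capacity constraint suffice. For a fixed number of benches, the formulation obtained by scanning the mine row by row is optimal up to the constant in the exponent.

The proof also illustrates the value of shrinking. For the objective $c^J$, fixing the constant blocks and contracting the clusters and pads leaves even weights and an odd residual capacity. The missing inequality then follows by rounding. Each objective is therefore easy once its partition is known, but no small formulation accounts for all the partitions at once. This supports the approach of [11], where the partition is chosen after the fractional point has been seen.

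The results have three limitations. They concern worst-case objectives, and so they do not conflict with the substantial gap reductions observed on random instances in [11]. They concern linear formulations, and they imply neither a bound for semidefinite formulations nor NP-hardness of the unit-weight problem on a mine. Finally, Corollary 17 does not cover up-lifted inequalities with many positive coefficients. We do not know how much of the gap those can close in the worst case.
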